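# Submodular Streaming Beyond One Half: Tight Memory and the Exact Ratio for Any Number of Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

One pass and $O(k)$ memory suffice to maximize a monotone submodular function under a cardinality constraint $k$ with a ratio arbitrarily close to $1/2$, and no algorithm with small memory does better. We determine the cost of going beyond $1/2$.

We first show that ratio $1/2+\epsilon$ on a stream of $n$ elements takes $\Theta(\epsilon^2 n)$ words of memory, whenever $k\ge 6/\epsilon^2$ and $n\ge \epsilon^{-5}k\log k$. The algorithm runs in polynomial time, while the lower bound allows unlimited computation. The previous lower bound was $\Omega(\epsilon n/k^3)$.

Next, we consider data held by $p$ sources, each of which sends one short message to the next. We prove that the optimal ratio is exactly $p/(2p-1)$ for every $p\ge2$. It was previously known only for $p=2$ and in the limit $p\to\infty$. Finally, the same method gives the optimal one-pass ratio for a matroid constraint when memory is independent of $n$.

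## 1 Introduction

Choosing a small summary of a large data set is often modeled as submodular maximization. For a set function $f$, write $f(A\mid B)=f(A\cup B)-f(B)$. The function is **monotone** if these marginal gains are non-negative. It is **submodular** if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$ and $e\notin B$. Given a non-negative monotone submodular $f$ and a set $V$ of $n$ elements, we want to approximate
$$\mathrm{OPT}=\max_{S\subseteq V,\ |S|\le k} f(S).$$
We assume without loss of generality that $f(\emptyset)=0$. With access to all of $V$, greedy achieves ratio $1-1/e$ [14].

When $V$ arrives as a stream in adversarial order, the Sieve-Streaming++ algorithm of Kazemi, Mitrovic, Zadimoghaddam, Lattanzi and Karbasi [9] achieves $1/2-\epsilon$ with $O(k/\epsilon)$ memory. That paper also studies a machine with a buffer, and data coming from several sources. Its ratio stays at $1/2$ in both settings. Feldman, Norouzi-Fard, Svensson and Zenklusen [6] later proved that $1/2+\epsilon$ needs $\Omega(\epsilon n/k^3)$ memory. Their bound is at best about $\epsilon^4n$, and it deteriorates as $k$ grows. This leaves a first question: *how much memory does a given improvement over $1/2$ require?*

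The barrier at $1/2$ comes from communication. Cut the stream into $p$ parts, give each part to one source, and let each source pass a short message to the next. By [6], two sources can achieve $2/3$ and no more, and the best ratio tends to $1/2$ as $p$ grows. This leaves a second question: *what is the best ratio for $p$ sources?*

We answer both questions. The best ratio for $p$ sources is
$$\rho_p=\frac{p}{2p-1}.$$
In particular, reading a stream through a buffer of $n/p$ elements gains about $1/(4p)$ over $1/2$. This suggests that a gain of $\epsilon$ costs $\Theta(\epsilon n)$ memory, but the true cost is $\Theta(\epsilon^2 n)$. It is enough to keep a $\Theta(\epsilon)$ fraction of the elements, each for a $\Theta(\epsilon)$ fraction of the stream.

Ratios of randomized algorithms are in expectation, and logarithms are binary. As in [6], and unlike [9], we allow value queries on sets of more than $k$ elements. Our lower bounds therefore also cover algorithms that query only feasible sets.

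## 2 Related Work

Badanidiyuru et al. [2] introduced the threshold sieve, and Kazemi et al. [9] reduced its memory to $O(k/\epsilon)$. Norouzi-Fard et al. [15] showed that beating $k/(2k-1)$ with feasible queries needs $\Omega(n/k)$ memory. For unrestricted queries, Huang, Kakimura, Mauras and Yoshida [8] showed that beating $2-\sqrt2$ needs $\Omega(n/k^2)$ memory. In random order, $1-1/e-\epsilon$ is possible with $O(k/\epsilon)$ memory [10].

The closest work is [6], which introduced the communication model that we use. For two sources it gives the tight ratio $2/3$, and ratio $0.514$ in polynomial time. For $p\ge3$ its results place the optimal ratio between $1/2$ and $1/2+O(\log^2p/p)$.

For a matroid of rank $k$, one pass with near-linear memory achieves $0.3178$ [5]. With memory depending arbitrarily on $k$ but not on $n$, Huang et al. [8] obtain $1/2-\epsilon$ and rule out $\rho_k+\epsilon$. Recent work obtains $1/2-\epsilon$ for a knapsack constraint [17] and studies more general constraints in random order [4].

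**Contributions.** Table 1 summarizes our results.

- We give an efficient one-pass algorithm with ratio $1/2+\epsilon$ and memory $O(\epsilon^2n+\epsilon^{-3}k\log 2k)$, and prove that $\Omega(\epsilon^2n)$ words are necessary (Theorems 1 and 4).
- For each fixed $p$, we give a deterministic protocol that approaches $\rho_p$ with messages of $O(k)$ elements. Any constant improvement needs messages of linear size (Theorems 2 and 3).
- We close the gap of [8] for matroids (Theorem 5).

| Quantity | Earlier bounds | This paper |
|---|---|---|
| Memory for ratio $1/2+\epsilon$ | $\Omega(\epsilon n/k^3)$ [6] | $\Theta(\epsilon^2n)$ |
| Ratio for $p\ge3$ sources | $1/2$ to $1/2+O(\log^2p/p)$ [2, 6] | $p/(2p-1)$ |
| Ratio for rank-$k$ matroids, memory independent of $n$ | $1/2$ to $k/(2k-1)$ [8] | $k/(2k-1)$ |

*Table 1. The first row assumes $k\ge6/\epsilon^2$ and $n\ge\epsilon^{-5}k\log k$. Ratios are stated up to an arbitrarily small constant.*

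## 3 Streaming Submodular Maximization Beyond One Half

A streaming algorithm knows $n$ and $k$, and it queries only sets of elements that have already arrived. A word of memory holds the name of an element or a function value.

The sieve of [2] accepts an element when its marginal gain is at least $\tau$. If it accepts $k$ elements, its value is at least $\tau k$. Otherwise each optimal element accounts for a loss of at most $\tau$, so its value is at least $\mathrm{OPT}-\tau k$. To beat $1/2$, we push the average loss below $\tau$.

### 3.1 The Buffered-Sieve Algorithm

We cut the stream into $p$ blocks and buffer a $\Theta(1/p)$ sample of the current block. At the end of the block, we extract $O(p)$ short batches from the sample. Each batch nearly meets the threshold on its own, and it also adds substantial value to the earlier batches. One random batch joins the solution, and all the batches are stored.

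An optimal element now falls into one of two cases.

- It qualifies for some batch. Then it is stored with probability $\Theta(1/p)$, and storing it lets us save a constant fraction of $\tau$.
- It never qualifies. Then the random batch saves $\Omega(\tau/p)$ on its behalf in expectation.

The savings have the same order in both cases, and the buffer holds only about $n/p^2$ elements. Splitting optimal elements by whether they would be selected if sampled is an idea from randomized core-sets [3, 11].

Fix an integer $p\ge1$, and set
$$m=640p,\qquad \delta=\frac1{64m},\qquad \theta=\frac{16}m,\qquad s=\Big\lfloor\frac k{64p}\Big\rfloor,\qquad d=\Big\lfloor\frac k{4m}\Big\rfloor .$$
We have not optimized the constants. Assume for now that $k\ge8m$. Then $5k\le ms\le10k$ and $d\ge k/(6m)$.

> **Algorithm 1: one run of Buffered-Sieve with threshold $\tau$**
>
> 1. Set $S\gets\emptyset$ and $Q\gets\emptyset$.
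> 2. For each of $p$ consecutive blocks of at most $\lceil n/p\rceil$ elements:
>    - (a) When $e$ arrives, append it to $S$ if $f(e\mid S)\ge\tau$. Independently, put $e$ in the buffer with probability $\theta$.
>    - (b) At the end of the block, set $A,T_1,\dots,T_m\gets\emptyset$. For $j=1,\dots,m$, scan the buffer in arrival order, and append $e$ to both $T_j$ and $A$ whenever
>    $$|T_j|<s,\qquad f(e\mid S\cup T_j)\ge\Big(1-\frac1{2m}\Big)\tau,\qquad f(e\mid S\cup A)\ge\frac\tau2. \tag{1}$$
>    Stop early if a scan ends with $|T_j|<s$. Let $\ell$ be the index of the last scan.
>    - (c) With probability $1/2$, let $T=T_\ell$. Otherwise, let $T=T_j$ for a uniformly random $j\in\{1,\dots,m\}$.
>    - (d) Append $T$ to $S$, add $A$ to $Q$, and empty the buffer.
> 3. Set $D\gets\emptyset$. Scan $Q$, and append $e$ to $D$ whenever $|D|<d$ and $f(e\mid S\cup D)\ge\frac{31}{32}\tau$.
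> 4. Return the first $k$ elements of the list $S$ followed by $D$, or the whole list if it is shorter.

An implementation halts a run once $|S|\ge k$, since its output is then fixed. In the analysis we let it continue.

Let $\Delta$ be the largest singleton value seen so far, including the current element. Buffered-Sieve keeps $200m$ runs for every power $\tau$ of $1+\delta/3$ in $[\Delta/(4k),2\Delta]$, and returns the best output. All runs share one sample and one buffer, but their choices in Step 2(c) are independent. A run with $\tau>2\Delta$ would have accepted nothing so far. Starting it when $\tau$ enters the range therefore does not change its behavior.

**Theorem 1.** *For every $0<\epsilon\le1/8$, there is a randomized polynomial-time one-pass algorithm such that (i) its expected value is at least $(1/2+\epsilon)\mathrm{OPT}$, (ii) its memory is $O(\epsilon^2n+\epsilon^{-3}k\log2k)$, and (iii) it makes $O(\epsilon^{-2}n\log2k)$ queries in expectation, each on at most $11k$ elements.*

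### 3.2 Analysis of Buffered-Sieve

We may assume that $n\ge k$ and $\mathrm{OPT}>0$. The following lemma measures the savings of one run.

**Lemma 1.** *Suppose $k\ge8m$ and $\mathrm{OPT}\le2\tau k$. For a run of Algorithm 1 there is a random variable $\Gamma\ge0$ such that:*

*(a) the output has value at least $\min\{(1-\delta)\tau k,\ \mathrm{OPT}-\tau k+\Gamma\}$;*

*(b) with probability at least $1-2e^{-8}$ over the sample, $\Pr[\Gamma\ge2\delta\tau k\mid\text{sample}]\ge1/(36m)$.*

*Proof.* Fix an optimal set $O$ of size $k$, and let $O_i$ be its part in block $i$. Let $S_i'$ and $S_i$ be the set $S$ just before and just after Step 2(d) of that block, with $S_0=\emptyset$. For the set $A$ of block $i$, put
$$C_i=O_i\cap A,\qquad U_i=O_i\setminus C_i,\qquad R_i=O\setminus(U_1\cup\dots\cup U_i).$$
Thus $R_0=O$, and $R_p=C:=\bigcup_iC_i$ is contained in $Q$. By Step 2(a), every $o\in O_i$ satisfies $f(o\mid S_i')\le\tau$.

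Define the saving of a set $X$ in block $i$ as
$$h_i(X)=\min\big\{\tau|O_i|,\ \ f(S_i'\cup X\cup R_i)-f(S_i'\cup R_{i-1})+\tau|U_i|\big\}.$$
Since $R_{i-1}=R_i\cup U_i$, monotonicity and submodularity give
$$h_i(X)\ \ge\ \sum_{o\in U_i}\big(\tau-f(o\mid S_i'\cup X)\big), \tag{2}$$
and every summand is non-negative. The second argument of the minimum is a non-negative submodular function of $X$, so it is subadditive. Hence $h_i$ is subadditive too.

Let $T^{(i)}$ be the batch chosen in block $i$. Put $\gamma=\tau k/(8m)=8\delta\tau k$, and define
$$\Gamma=\sum_{i=1}^p h_i(T^{(i)})+\gamma\cdot\mathbf 1\big[|C|\ge4k/m\big].$$
Then $0\le\Gamma\le9\tau k/8$.

**Value of the output.** Each element of the final list had marginal gain at least $\tau$ when appended, except for at most $ps$ batch elements and at most $d$ elements of $D$. If the list has at least $k$ elements, the output is therefore worth at least
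$$\tau k-\frac{ps\tau}{2m}-\frac{d\tau}{32}\ \ge\ (1-\delta)\tau k.$$

Otherwise the output is $S_p\cup D$. The definition of $h_i$ and the inclusion $S_{i-1}\subseteq S_i'$ give
$$f(S_i\cup R_i)\ge f(S_{i-1}\cup R_{i-1})-\tau|U_i|+h_i(T^{(i)}).$$
Summing over the blocks,
$$f(S_p\cup C)\ge\mathrm{OPT}-\tau(k-|C|)+\sum_ih_i(T^{(i)}).$$
For (a), it remains to show that
$$f(S_p\cup D)\ge f(S_p\cup C)-\tau|C|+\gamma\cdot\mathbf 1\big[|C|\ge4k/m\big].$$
There are two cases.

- $|D|=d$. We have $f(S_p)\ge f(S_p\cup C)-\tau|C|$ and $f(D\mid S_p)\ge\frac{31}{32}\tau d\ge\gamma$.
- $|D|<d$. Every $o\in C$ satisfies $f(o\mid S_p\cup D)\le\frac{31}{32}\tau$. Thus $f(S_p\cup D)\ge f(S_p\cup C)-\tau|C|+\tau|C|/32$. The last term is at least $\gamma$ when $|C|\ge4k/m$.

**Savings in one block.** Imagine that each scan in Step 2(b) goes through the whole block. When an element passes the tests (1), the run *probes* it: it checks whether the element was sampled, and accepts it if so. This describes the same run.

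Let $u_i$ be the number of elements of $O_i$ that are never probed. They all lie in $U_i$. Condition on the sample and on the choices in earlier blocks, which fixes $u_i$, $h_i$ and the batches. By subadditivity,
$$\mathbb E\,h_i(T^{(i)})\ \ge\ \frac12h_i(T_\ell)+\frac1{2m}h_i(A).$$
We claim that the right side is at least $\tau u_i/(4m)$.

- $|T_\ell|<s$. Each unprobed $o\in O_i$ failed one of the two value tests in the last scan. By submodularity, $f(o\mid S_i'\cup T_\ell)<(1-\frac1{2m})\tau$ or $f(o\mid S_i'\cup A)<\tau/2$. By (2), either inequality contributes at least $\tau/(4m)$.
- $|T_\ell|=s$. All $m$ batches are full, so $f(A\mid S_i')\ge ms\tau/2\ge5\tau k/2$. Also $f(R_{i-1}\mid S_i')\le\mathrm{OPT}\le2\tau k$. Hence $h_i(A)\ge\min\{\tau|O_i|,\tau k/2\}\ge\tau u_i/2$.

**Savings over the stream.** Call the run *good* if $\sum_iu_i\ge k/2$ or $|C|\ge4k/m$. The claim gives
$$\mathbb E[\Gamma\mid\text{sample}]\ \ge\ \mathbb E\Big[\frac{\tau}{4m}\sum_iu_i+\gamma\,\mathbf 1[|C|\ge4k/m]\ \Big|\ \text{sample}\Big]\ \ge\ \gamma\Pr[\text{good}\mid\text{sample}].$$

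The run learns about the sample only through probes. List the sampling bits of the optimal elements in the order of their first probes, and extend the list with fresh bits. These bits are independent, and each equals one with probability $\theta$. A probed optimal element with bit one belongs to $C$.

If the run is not good, it probes at least $\lceil k/2\rceil$ optimal elements, and the first $\lceil k/2\rceil$ bits sum to less than $4k/m$. This sum has mean at least $8k/m\ge64$. By the Chernoff bound, the event has probability at most $e^{-8}$.

By Markov's inequality, with probability at least $1-2e^{-8}$ the sample satisfies $\Pr[\text{good}\mid\text{sample}]\ge1/2$. For such a sample $\mathbb E[\Gamma\mid\text{sample}]\ge\gamma/2$, so
$$\Pr[\Gamma\ge\gamma/4\mid\text{sample}]\ \ge\ \frac{\gamma/4}{9\tau k/8}=\frac1{36m}.$$
Since $\gamma/4=2\delta\tau k$, this proves (b). ∎

*Proof of Theorem 1.* Let $p=\lfloor1/(5\cdot10^5\epsilon)\rfloor$. If $p=0$, then $\epsilon$ exceeds an absolute constant. In that case we store the stream and run stochastic greedy [12], which achieves $1-1/e-0.005>5/8$ in expectation with $O(n)$ queries. Otherwise $p=\Theta(1/\epsilon)$ and $\delta/12\ge\epsilon$. Suppose first that $k\ge8m$, and run Buffered-Sieve.

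**Approximation guarantee.** At the end of the stream $\Delta\le\mathrm{OPT}\le k\Delta$. Hence some surviving threshold satisfies
$$1+\tfrac54\delta\ \le\ \frac{2\tau k}{\mathrm{OPT}}\ \le\ 1+\tfrac74\delta .$$
By Lemma 1(a), every run with this threshold has ratio at least $1/2-7\delta/8$. A run with $\Gamma\ge2\delta\tau k$ has ratio at least $1/2+\delta/10$.

Given the sample, the $200m$ runs are independent. By Lemma 1(b), one of them has $\Gamma\ge2\delta\tau k$ with probability at least $1-2e^{-8}-e^{-200/36}>0.99$. The expected ratio is therefore at least $1/2+0.09\delta$.

**Memory complexity.** We abort if the buffer ever exceeds $2\theta\lceil n/p\rceil+k=O(\epsilon^2n+k)$ elements. By the Chernoff bound, this has probability at most $pe^{-k/3}\le\delta/1000$. The expected ratio thus remains at least $1/2+\delta/12$. At any time there are $O(p^2\log2k)$ runs, and each stores $O(k+pms)=O(pk)$ elements.

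**Query complexity.** A run evaluates one marginal gain per arriving element, at most $2m$ per buffered element, and one per element of $Q$. Since $m\theta=16$, this is $O(1)$ per element and live run in expectation. The bound on query size follows from $|S|<k$ and $|A|\le10k$.

**Small $k$.** If $k<8m$, we use the same thresholds but no buffer. For each threshold we run the ordinary sieve. As in Sieve+Max [1], we also remember the best set $S\cup\{e\}$ seen at an arrival with $|S|<k$.

Some threshold satisfies $(1-\delta)\mathrm{OPT}\le(2k-1)\tau\le\mathrm{OPT}$. If its sieve fills, its value is at least $k\tau$. Otherwise, when the last optimal element $o$ arrives,
$$f(S\cup\{o\})\ge\mathrm{OPT}-(k-1)\tau\ge k\tau.$$
The ratio is at least $(1-\delta)(\frac12+\frac1{4k})\ge\frac12+\delta$, and the resource bounds are immediate. ∎

## 4 Multi-Source Data

We use the one-way model of [6]. The ground set is publicly partitioned into $E_1,\dots,E_p$. Source $i$ holds a private set $V_i\subseteq E_i$ and may query $f$ on subsets of $E_1\cup\dots\cup E_i$. In order, each source sends one message to the next. The last source outputs at most $k$ elements of $V=\bigcup_iV_i$, and an invalid output counts as zero. Local computation is unrestricted. Unlike in [9], the sources share no memory.

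### 4.1 The Relay Protocol

Suppose that $S$ is a partial solution, and that the remaining $q$ sources hold the part $R$ of an optimal solution. We measure progress by the potential
$$f(S)+\rho_q\,f(R\mid S).$$
It starts at $\rho_p\mathrm{OPT}$. Since $\rho_1=1$, the last source can realize it in full. Each earlier source must therefore propose a few sets, one of which preserves the potential whatever $R$ turns out to be.

The protocol of [6] proposes sets of up to twice the required size. With more sources to come, each proposal must be valuable on its own as well as different from the other proposals. We balance these two goals with an auxiliary objective, in the spirit of non-oblivious search [7].

Let $g$ be monotone and submodular with $g(\emptyset)=0$, and let $q\ge1$. For sets $T_1,\dots,T_{2q}$, put $A_j=T_1\cup\dots\cup T_j$ and $A_0=\emptyset$, and define
$$w_j=2q+1-j,\qquad \varphi_j(T)=q\,g(T\mid A_{j-1})+(q-1)\,w_j\,g(T). \tag{3}$$

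**Lemma 2.** *Suppose that a set $O$ and a number $\xi\ge0$ satisfy $\varphi_j(T_j)\ge\varphi_j(O)-\xi$ for all $j\le2q$. Then for every set $R$ there is an index $j$ with*
$$g(T_j)+\rho_q\,g(R\mid T_j)\ \ge\ \rho_{q+1}\,g(O\cup R)-\xi .$$

*Proof.* Write $v=g(O\cup R)$, $r=g(R)$, $\lambda_j=g(T_j\mid R)$ and $W=\sum_jw_j=q(2q+1)$. Submodularity gives $g(O)\ge v-r$ and $g(A_j\cup R)\le r+\sum_{l\le j}\lambda_l$. Hence
$$g(O\mid A_{j-1})\ \ge\ g(O\mid A_{j-1}\cup R)\ \ge\ v-r-\sum_{l<j}\lambda_l .$$
The hypothesis now yields
$$q\,g(T_j\mid A_{j-1})+(q-1)w_j\,g(T_j)+q\sum_{l<j}\lambda_l\ \ge\ \big(q+(q-1)w_j\big)(v-r)-\xi .$$

Sum over $j$. The first terms telescope to $q\,g(A_{2q})\le qr+q\sum_l\lambda_l$. After this substitution, $\lambda_l$ has total coefficient $q(1+2q-l)=qw_l$. The coefficient of $v-r$ is $2q^2+(q-1)W=q(W-1)$. Therefore
$$qr+\sum_jw_j\big[q\lambda_j+(q-1)g(T_j)\big]\ \ge\ q(W-1)(v-r)-2q\xi .$$
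Adding $q(W-1)r$ to both sides gives
$$\sum_jw_j\big[q\,g(T_j\cup R)+(q-1)g(T_j)\big]\ \ge\ q(W-1)v-2q\xi .$$

The bracket equals $(2q-1)\big[g(T_j)+\rho_q\,g(R\mid T_j)\big]$, and $W-1=(2q-1)(q+1)$. Divide by $(2q-1)W$. A weighted average of the quantities $g(T_j)+\rho_q\,g(R\mid T_j)$ is then at least
$$\frac{q+1}{2q+1}\,v-\frac{2\xi}{4q^2-1}\ \ge\ \rho_{q+1}v-\xi. \qquad∎$$

The proposals need no knowledge of $R$ or of $\mathrm{OPT}$. A source only has to try the possible sizes of its share of the optimum.

> **Algorithm 2: Relay**
>
> 1. Set $\beta=\lceil\epsilon k/p\rceil$, $k'=k+(p-1)(\beta-1)$ and $\mathcal L_0=\{(\emptyset,0)\}$.
> 2. Source $i<p$ receives the list $\mathcal L_{i-1}$ and sets $q=p-i$. For each $(S,b)\in\mathcal L_{i-1}$ and each $c\in\{0,\beta,2\beta,\dots\}$ with $b+c\le k'$:
>    - (a) Let $g=f(\cdot\mid S)$.
>    - (b) For $j=1,\dots,2q$, choose $T_j$ to maximize $\varphi_j(T)$ over $T\subseteq V_i$ with $|T|\le c$. Put $(S\cup T_j,\ b+c)$ in $\mathcal L_i$.
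>
>    It then sends $\mathcal L_i$ to the next source.
> 3. Source $p$ returns the best set of at most $k$ elements among those it holds or has received.

**Theorem 2.** *For $p\ge2$ and $0<\epsilon\le1$, Relay is a deterministic protocol such that (i) its ratio is at least $(1-\epsilon)\rho_p$, and (ii) each message contains at most $2k(6p^2/\epsilon)^{p-1}$ elements. For $\epsilon=1/k$, its ratio is at least $\rho_p$.*

*Proof.* **Approximation guarantee.** Let $O$ be optimal, $O_i=O\cap V_i$ and $O_{>i}=\bigcup_{l>i}O_l$. Put $c_i=\beta\lceil|O_i|/\beta\rceil$, so that $c_1+\dots+c_{p-1}+|O_p|\le k'$. We show by induction that each list $\mathcal L_i$ contains a pair $(S_i,\ c_1+\dots+c_i)$ with
$$f(S_i)+\rho_{p-i}\,f(O_{>i}\mid S_i)\ \ge\ \rho_p\,\mathrm{OPT}. \tag{4}$$

This holds for $i=0$. For the step, consider the proposals of source $i$ for $S=S_{i-1}$ and $c=c_i$. The set $O_i$ is a candidate in every maximization. Lemma 2 therefore applies to $O_i$, with $\xi=0$, $q=p-i$ and $R=O_{>i}$. Adding $f(S_{i-1})$ to its conclusion proves (4) for some $S_i=S_{i-1}\cup T_j$.

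For $i=p-1$, inequality (4) reads $f(S_{p-1}\cup O_p)\ge\rho_p\mathrm{OPT}$. The last source has this set, and its size is at most $k'$. By submodularity, some subset of at most $k$ elements retains a $k/k'$ fraction of its value. We have $k'\le(1+\epsilon)k$, and $k'=k$ when $\epsilon=1/k$.

**Communication cost.** There are at most $k'/\beta+1\le3p/\epsilon$ choices of $c$, and each produces fewer than $2p$ sets. Each source thus multiplies the length of the list by at most $6p^2/\epsilon$. Every listed set has at most $k'\le2k$ elements. ∎

Relay uses exhaustive local search. For $p=2$ this cannot be replaced by polynomially many queries, because $2/3>1-1/e$ [13].

### 4.2 A Matching Lower Bound

We follow the layered design of [6]. Each source holds one good item among many decoys, and only later sources can tell them apart. Huang et al. [8] obtained the ratio $\rho_p$ for a partition matroid, which forces one choice from each part. A cardinality constraint instead lets the algorithm move its budget between sources.

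To remove this freedom, we make the value of each layer linear in the number of decoys until the layer is exhausted. We then split each item of source $i$ into a number of pieces proportional to $p-i$, so that no source offers more valuable pieces than another. Splitting items through the multilinear extension is a standard device [16].

**Theorem 3.** *Let $p\ge2$, $k\ge2p$ and $n\ge pk$. Consider inputs of $n$ elements from a ground set of size at most $n^3$, with at most $\lceil n/p\rceil$ elements per source. Every randomized protocol with $M$-bit messages has ratio at most*
$$\frac p{2p-1}+\frac p{2k}+\frac3n+\frac{2pM}{n\log n}.$$
*In particular, if $k\ge2p/\epsilon$, then ratio $\rho_p+\epsilon$ requires $M=\Omega(\epsilon n\log n/p)$.*

*Proof.* We construct a distribution over inputs that all have the same optimum. It then suffices to bound the expected value of a deterministic protocol. For $i<p$, set
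$$\eta=\frac{k-p}{\binom p2},\qquad \kappa_i=\lceil(p-i)\eta\rceil,\qquad N_i=\Big\lfloor\frac n{p\kappa_i}\Big\rfloor .$$
Then $\sum_{i<p}\kappa_i\le k-1$ and $n/(2p)\le N_i\kappa_i\le n/p$. Set $\kappa_p=N_p=1$.

**A function on items.** Source $i$ has $N_i$ items. The item with index $J_i$ is *good* and the others are *decoys*. The indices $J=(J_1,\dots,J_p)$ are independent and uniform.

For a set of items, let $o_i\in\{0,1\}$ indicate whether it contains the good item of source $i$. Let $z_i$ count its decoys from source $i$, and put $Z_i=z_1+\dots+z_i$. For $i>p$, put $o_i=o_p$ and $Z_i=Z_p$. With $x_+=\max\{x,0\}$, define the value of the set as
$$g=p(2p-1)-\sum_{i=1}^{2p-1}(1-o_i)\,(2p-i-Z_i)_+ . \tag{5}$$

Each summand is $1-o_i$ times a non-negative, non-increasing convex function of a count of decoys. It is therefore non-increasing and supermodular. Thus $g$ is monotone and submodular. Its value is $0$ on the empty set, and the $p$ good items attain its maximum $p(2p-1)$.

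Now take a set of items from sources $1,\dots,i$ only, where $i<p$. Let $H(x)=\sum_{l\ge0}(x-l)_+$, so that $H(x)-x_+=H(x-1)$. The summands of (5) with index at least $i$ add up to
$$H(2p-i-Z_i-o_i).$$
This depends on the items of source $i$ only through their total number $z_i+o_i$. The earlier summands do not involve these items. Hence *the restriction of $g$ to the first $i$ sources depends only on $J_1,\dots,J_{i-1}$.*

**The input.** Split each item of source $i$ into $\kappa_i$ pieces, and give each piece $L=n^2$ possible labels. An element of $E_i$ is a piece together with a label. For piece $t$ of item $j$, the input $V_i$ contains exactly one element, whose label $X_{i,j,t}$ is independent and uniform. We pad the inputs with fixed elements of value zero to reach $n$ elements.

For a set $S$ of elements, let $x(S)$ record, for each item, the fraction of its pieces that occur in $S$ under any label. Let $G(x)$ be the expectation of $g$ when items are included independently with probabilities $x$. Define
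$$f(S)=G(x(S)).$$
An element whose piece is already present has marginal gain zero. Any other element of source $i$ has gain $1/\kappa_i$ times a partial derivative of $G$. These derivatives are non-negative and non-increasing in $x$, so $f$ is monotone and submodular.

The good items have at most $k$ pieces in total, so $\mathrm{OPT}=p(2p-1)$. The oracle of source $i<p$ depends only on $J_{<i}$. Its message $\Pi_i$ is therefore a function of $X_{\le i}$ and $J_{<i}$.

**Value of an output.** Let $S$ be a valid output, and let $x_i$ be the fraction of the good item of source $i$ that it contains. Consider the random set of items that defines $G(x(S))$. For $i<p$,
$$\mathbb E\big[(1-o_i)(2p-i-Z_i)_+\big]\ \ge\ 2p-i-\mathbb EZ_i-(2p-i)x_i .$$
The choice of $\kappa_i$ gives
$$\sum_{i<p}\mathbb EZ_i=\sum_{i<p}(p-i)\,\mathbb Ez_i\ \le\ \sum_{i<p}\frac{p-i}{\kappa_i}\,|S\cap E_i|\ \le\ \frac k\eta=\binom p2\Big(1+\frac p{k-p}\Big).$$
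Also $\sum_{i<p}(2p-i)=3\binom p2$. Dropping the summands with $i\ge p$ from (5), we obtain
$$f(S)\ \le\ p^2+\binom p2\frac p{k-p}+\sum_{i<p}(2p-i)\,x_i . \tag{6}$$

**Few good pieces are output.** To output a good piece, the last source must name its label. Suppose that $Y$ is uniform on $L$ values and that a guess $\hat Y$ is correct with probability $\pi$. Applying data processing to the event $\hat Y=Y$ gives
$$I(Y;\hat Y)\ \ge\ \pi\log(\pi L)+(1-\pi)\log(1-\pi)\ \ge\ \pi\log(\pi L/e).$$
If $\pi\ge e/n$, the right side is at least $\pi\log n$. In all cases, therefore,
$$\pi\le\frac3n+\frac{I(Y;\hat Y)}{\log n}. \tag{7}$$

Fix $i<p$, and let $Y_t=X_{i,J_i,t}$. Let $\hat Y_t$ be the smallest label of this piece in the output, or a fixed label if the piece is absent. The output is a function of $\Pi_i$, $J$ and $X_{>i}$. The labels $X_{>i}$ are independent of $(Y_t,\Pi_i,J)$, and $Y_t$ is independent of $J$. Hence $I(Y_t;\hat Y_t)\le I(Y_t;\Pi_i\mid J)$.

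Since $J_{\ge i}$ is independent of the labels, of $J_{<i}$ and of $\Pi_i$ jointly,
$$\sum_tI(Y_t;\hat Y_t)\ \le\ \frac1{N_i}\sum_{j,t}I(X_{i,j,t};\Pi_i\mid J_{<i})\ \le\ \frac M{N_i}.$$
The last step uses the independence of the labels. Set $x_i=0$ when the output is invalid. By (7),
$$\mathbb Ex_i\ \le\ \frac3n+\frac M{N_i\kappa_i\log n}\ \le\ \frac3n+\frac{2pM}{n\log n}.$$

Take expectations in (6) and divide by $\mathrm{OPT}=p(2p-1)$. The first term becomes $\rho_p$. The second becomes at most $\frac{p}{4(k-p)}\le\frac p{2k}$. In the third, the coefficients of the $x_i$ sum to at most one. This proves the bound. ∎

The same instance shows that the leading term in Theorem 1 is optimal.

**Theorem 4.** *Let $0<\epsilon\le1/2$, $k\ge6/\epsilon^2$ and $n\ge2k/\epsilon$. Every randomized one-pass algorithm with ratio $1/2+\epsilon$ uses at least $\epsilon^2n\log n/12$ bits of memory. This holds with unlimited computation, and for elements with $O(\log n)$-bit names.*

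*Proof.* Let $p=\lceil1/\epsilon\rceil$, so that $2\le p\le2/\epsilon$. The sources can simulate the algorithm by passing on its $M$-bit memory state. Theorem 3 applies, and
$$\rho_p\le\frac12+\frac\epsilon3,\qquad \frac p{2k}\le\frac\epsilon6,\qquad \frac3n\le\frac\epsilon{16}.$$
Thus $2pM/(n\log n)\ge\epsilon/3$, which gives the claim. ∎

## 5 Implications for Other Problems

**Buffered streams.** Batch-Sieve-Streaming++ [9] repeatedly fills a buffer of size $B$, processes it, and keeps only a small summary. Suppose that $n/B=p$ is a fixed integer and that $o(n)$ words survive each time the buffer is emptied. Each buffer load then acts as a source. By Theorems 2 and 3, the best ratio of such algorithms, for large $k=o(n)$, is
$$\frac1{2-B/n}=\frac12+\Theta\Big(\frac Bn\Big).$$
By Theorems 1 and 4, unrestricted use of the same memory gives $1/2+\Theta(\sqrt{B/n})$, for large $k$ with $k\log k=o(n)$.

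**Knapsack constraints.** Suppose that elements have positive integer costs and that the budget is $K$. Run Relay with $\beta=1$ and with cost in place of cardinality. The proof of Theorem 2 is unchanged, and it gives ratio $\rho_p$ with messages of at most $(2p(K+1))^{p-1}$ feasible sets. Theorem 3 shows that this ratio is optimal already for unit costs.

**Matroid constraints.** Huang et al. [8, Theorem 1.3] consider algorithms that query and output only stored elements. They prove that ratio $\rho_k+\epsilon$ for a partition matroid of rank $k$ requires $\Omega(n/k)$ memory. Treating each optimal element as a separate source lets us match their bound for every matroid and every rank.

**Theorem 5.** *For a matroid of rank $k$ and $0<\epsilon<1$, there is a deterministic one-pass algorithm with ratio $k/(2k-1)-\epsilon$ that stores $(2k/\epsilon)^{O(k^2)}$ elements.*

The proof is in Appendix A.

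## 6 Conclusion

Improving the one-pass ratio from $1/2$ to $1/2+\epsilon$ costs $\Theta(\epsilon^2n)$ memory. When $p$ sources pass short messages in order, the best ratio is exactly $p/(2p-1)$. Both lower bounds come from the single function (5).

Two quantitative questions remain. Our bounds on memory are tight only up to a large constant factor. Also, the messages of Relay grow exponentially with $p$, and we do not know whether $k\cdot\mathrm{poly}(p/\epsilon)$ elements suffice for ratio $\rho_p-\epsilon$.

## Appendix A. Proof of Theorem 5

We combine Lemma 2 with the branching and candidate sets of [8]. Loops of the matroid are discarded on arrival.

**Guessing the scale.** For each integer power $v$ of two, put $\xi=\epsilon v/(4k)$. Start a copy of the procedure below at the first element of value at least $\xi$. Delete the copy if an element of value greater than $v$ arrives. At any time, $O(\log(2k/\epsilon))$ copies are alive.

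Consider the copy with $\Delta\le v<2\Delta$, where $\Delta$ is the largest singleton value in the stream. It satisfies $k\xi\le\epsilon\,\mathrm{OPT}/2$. Let $o_1,\dots,o_r$ be the optimal elements that it sees, in arrival order. Together they are worth at least $\mathrm{OPT}-k\xi$.

**The procedure.** We describe a sequence of guesses, and the algorithm follows all such sequences in parallel. Guess $r$ and set $S=\emptyset$. At the start of phase $i$, the correct sequence maintains three properties:

- the element $o_i$ has not yet been processed;
- the set $S\cup\{o_i,\dots,o_r\}$ is independent;
- the potential satisfies
$$f(S)+\rho_{r-i+1}\,f(\{o_i,\dots,o_r\}\mid S)\ \ge\ \rho_r\,f(\{o_1,\dots,o_r\})-(i-1)\xi. \tag{8}$$

For $i<r$, put $q=r-i$, $g=f(\cdot\mid S)$ and $R=\{o_{i+1},\dots,o_r\}$. The phase has up to $2q$ steps. Step $j$ finds a singleton $T_j=\{e_j\}$, using the score $\varphi_j$ from (3).

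At the start of the step, guess the multiple $t$ of $\xi$ with $t\le\varphi_j(\{o_i\})<t+\xi$. Starting from $I=\emptyset$, add each arriving $e$ to $I$ if $\varphi_j(\{e\})\ge t$ and $S\cup I\cup\{e\}$ is independent.

Once $o_i$ has been processed, $S\cup I$ spans it. Since $S\cup R$ does not span $o_i$, some element collected by then lies outside the span of $S\cup R$. Guess its position in $I$, call it $e_j$, and end the step at its arrival. Then $S\cup R\cup\{e_j\}$ is independent. Now guess whether $e_j=o_i$.

- If $e_j=o_i$, add it to $S$ and end the phase. Inequality (8) is preserved because $1\ge\rho_q\ge\rho_{q+1}$.
- Otherwise $o_i$ is still to come, and the next step begins.

If all $2q$ steps finish in the second case, apply Lemma 2 with $O=\{o_i\}$. It gives an index $j$ for which adding $e_j$ to $S$ establishes (8) for the next phase. Guess this index and add $e_j$. In either case the phase ends no later than the arrival of $o_i$, so all three properties hold.

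In phase $r$, keep the arriving element $e$ that maximizes $f(S\cup\{e\})$ subject to independence. The element $o_r$ is a candidate. By (8) and $\rho_r\ge\rho_k$, the resulting value is at least
$$\rho_r(\mathrm{OPT}-k\xi)-k\xi\ \ge\ (\rho_k-\epsilon)\,\mathrm{OPT}.$$
The algorithm returns the best independent set found by any sequence of guesses.

**Memory complexity.** Every score lies in $[0,2k^2v]$, so each guess has $O(k^3/\epsilon)$ options. A sequence makes $O(k^2)$ guesses and stores $O(k)$ elements. The total memory is $(2k/\epsilon)^{O(k^2)}$. ∎
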